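\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Gaussian Cost of the Vector Witsenhausen Problem with Causal Decoder: A Short Proof, and a Counterexample for General Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Le Treust and Oechtering gave a closed-form expression for the optimal estimation cost in the vector-valued Witsenhausen problem with causal decoder. They first stated it for all random variables that have a density, and later for jointly Gaussian ones. We show that the first statement is false: it fails at every interior point of the interval where the expression describes time sharing. We then give a short proof of the second statement, for all values of the parameters and in a stronger form. The random variables may have any distribution, provided that the decoder is affine in the channel output with a constant gain. The lower bound consists of one chain of mutual information inequalities and the choice of one scalar. No optimization over covariance matrices is needed.
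\end{abstract}

\section{Introduction}

When several agents share a cost but not their observations, an action can both steer the system and inform the other agents. Witsenhausen \cite{W68} showed that this makes linear policies suboptimal even in a two-stage Gaussian problem with quadratic cost. For his scalar problem, Wu and Verd\'u \cite{WV11} obtained regularity properties of the optimal policy by optimal transport, and Lu and Li \cite{LL26} recently determined the parameters for which it is linear.

Grover and Sahai \cite{GS10} introduced a vector-valued version, in which block coding is available. For a non-causal encoder and a causal decoder, Le Treust and Oechtering described the achievable costs by a single-letter optimization problem \cite{OL19,LO24}. The main theorem of \cite{LO21}, its Theorem~2, asserts that over random variables with a density, the value of this problem is the cost of time sharing between linear schemes. In \cite[Theorem~11]{LO24} the same formula is stated for jointly Gaussian random variables. It also arises for Gaussian variables with a causal encoder \cite{ZOL24}.

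In this work we simplify the proof of this formula. It cannot be proved under the hypothesis of \cite{LO21}, because it is false there (Theorem~\ref{theo:false}). We prove it for all designs whose decoder has a constant gain (Theorem~\ref{theo:main}). This class contains the Gaussian designs, so the result of \cite{LO24} follows in full.

The derivation in \cite{LO21}, which applies to Gaussian variables, describes a design by three correlation coefficients. It evaluates the cost and the constraint through determinants, eliminates the coefficients one after another, and ends with the study of a piecewise-defined function. Our approach is to ask how well the \emph{initial} state $X_0$ can be estimated from the channel output $Y_1$. The information constraint forbids a good estimate when the estimation cost is small, while the power constraint guarantees that $\beta Y_1$ is a fairly good one. The two branches of the formula correspond to two values of $\beta$.

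The ingredients are classical. Information about $X_0$ is compared with the capacity of the noisy channel in \cite{GS10,GWS15}, and a similar chain rule argument appears in state amplification \cite{KSC08}. Bounding $I(X_0;Y_1)$ from below through a linear estimate is familiar from state masking \cite{MS07}. For the upper bound we use the scheme of \cite{LO21}, which rests on Costa's auxiliary variable \cite{C83}, in coordinates that shorten its verification.

\section{System Model}

Fix $Q,N>0$. The first decision maker observes the initial state and applies $U_1$. The second one estimates the internal state $X_1$ from the channel output $Y_1$, where
\begin{align}
X_1&=X_0+U_1, & X_0&\sim\mc N(0,Q),\\
Y_1&=X_1+Z_1, & Z_1&\sim\mc N(0,N).
\end{align}

\begin{definition}\label{def:design}
A \emph{design of power $P\ge0$} is a joint distribution of these variables, two auxiliary variables $W_1,W_2$ and a square-integrable estimate $U_2$, such that
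\begin{itemize}
\item $Z_1$ is independent of $(X_0,U_1,W_1,W_2)$;
\item given $(W_2,Y_1)$, the estimate $U_2$ is independent of the other variables;
\item $\E[U_1^2]=P$ and
\begin{equation}
I(W_1,W_2;X_0)\le I(W_1;Y_1|W_2).\label{eq:IC}
\end{equation}
\end{itemize}
Its \emph{estimation cost} is $S=\E[(X_1-U_2)^2]$.
\end{definition}

By \cite[Theorem~3]{LO24}, designs describe the pairs $(P,S)$ that are achievable over long blocks with non-causal encoding and causal decoding. We do not use this coding theorem. Like \cite[Theorem~2]{LO21}, our statements concern the single-letter problem.

\begin{definition}
A design is \emph{continuous} if $X_0$, $U_1$, $W_1$, $W_2$, $X_1$, $Y_1$ and $U_2$ have densities. It is \emph{Gaussian} if they are jointly Gaussian, possibly degenerate. It has \emph{constant gain} if, for some $\alpha\in\R$ and some measurable function $\psi$,
\begin{equation}
\E[U_2|W_2,Y_1]=\alpha Y_1+\psi(W_2).\label{eq:gain}
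\end{equation}
\end{definition}

Conditional expectations of jointly Gaussian variables are affine, so every Gaussian design has constant gain.

With $r=\max(\sqrt Q-\sqrt P,0)$, we define
\begin{equation}
S_\ell(P)=\frac{Nr^2}{N+r^2},\qquad L(P)=\frac{N(Q-N-P)}{Q}.
\end{equation}
The first function is the cost of the best linear scheme \cite{W68}. For $Q>4N$, the polynomial $(P+N)^2-PQ$ has the roots
\begin{equation}
P_{1,2}=\tfrac12\Big(Q-2N\mp\sqrt{Q(Q-4N)}\Big),
\end{equation}
with $0<P_1<P_2<Q$. For $Q\le4N$ it is non-negative. Hence
\begin{equation}
(P+N)^2<PQ\iff Q>4N\text{ and }P\in(P_1,P_2).\label{eq:regime}
\end{equation}
The formula of \cite{LO21,LO24} is
\begin{equation}
S^\star(P)=\begin{cases}
L(P)&\text{if }Q>4N\text{ and }P\in[P_1,P_2],\\
S_\ell(P)&\text{otherwise.}
\end{cases}\label{eq:formula}
\end{equation}

\begin{theorem}\label{theo:main}
Let $Q,N>0$ and $P\ge0$. Every constant-gain design of power $P$ satisfies $S\ge S^\star(P)$, and some Gaussian design of power $P$ attains equality. In particular, $S^\star(P)$ is the minimal cost of Gaussian designs.
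\end{theorem}

The proof is given in Sec.~\ref{sec:lower} and~\ref{sec:upper}.

\begin{remark}
For $P\notin\{0,Q\}$, the optimal design of Sec.~\ref{sec:upper} is also continuous. For these powers, \cite[Theorem~2]{LO21} therefore becomes true as soon as \eqref{eq:gain} is added to its hypotheses.
\end{remark}

\section{Witsenhausen's Two-Point Strategy}

Theorem~2 of \cite{LO21} asserts that every continuous design satisfies $S\ge S^\star(P)$. Witsenhausen's two-point strategy is observed there to beat this bound, and it is not continuous. However, a small additive noise makes it continuous and hardly changes its costs.

\begin{theorem}\label{theo:false}
For all $Q>4N$ and all $P\in(P_1,P_2)$, there is a continuous design of power $P$ with $S<S^\star(P)$. It can be chosen so that $(X_0,W_1,W_2,Z_1,U_1,U_2)$ has a joint density.
\end{theorem}

The proof is given in Sec.~\ref{sec:false}. The gap can be large. For the values $Q=10$ and $N=1$ used in \cite{LO21}, the construction gives $S<0.003$ at $P\approx5.68$, where $S^\star(P)\approx0.33$.

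\subsection*{Discussion}

The faulty step is in \cite[Sec.~V-A]{LO21}. The estimation cost is correctly bounded from below by the entropy power of $X_1$ given $(W_2,Y_1)$. This entropy power is then equated with the cost of the Gaussian distribution having the same covariance. Since the Gaussian distribution maximizes conditional entropy, only an inequality in the opposite direction to the one needed is available.

What holds for arbitrary designs is a bound on information. Steps~1 and~3 of Sec.~\ref{sec:lower} do not involve the decoder, and they give
\begin{equation}
I(X_1;Y_1|W_2)\ge\frac12\log\frac{N}{N-S^\star(P)}.
\end{equation}
A constant-gain decoder must pay for this information with estimation error. A nonlinear decoder can pay much less: two well-separated points convey almost one bit with exponentially small error.

It is deduced in \cite{LO21} that the optimal internal state of the scalar problem has no density. This deduction falls with the theorem. In fact, for the scalar cost $k^2P+S$ with $k>0$, the optimal map $X_1=f(X_0)$ has a real analytic left inverse $\eta$ \cite{WV11}. If $A$ is Lebesgue-null, then so is $\eta(A)$, and $\Pr(X_1\in A)\le\Pr(X_0\in\eta(A))=0$. So the optimal internal state does have a density.

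\section{Conclusion}

Formula \eqref{eq:formula} is the optimal cost of Gaussian designs, and more generally of constant-gain designs. Its lower bound comes from minimizing one quadratic function over $[0,1]$, and the time-sharing branch is the case where the minimum is at the endpoint. The existence of densities is not a sufficient hypothesis. We have not determined the optimal cost of continuous designs, only that it is below \eqref{eq:formula} on $(P_1,P_2)$ when $Q>4N$.

\section{Proofs}

Besides the chain rule and data processing, we use the Gaussian maximum entropy bound \cite[Chap.~8]{CT06}: for a real random variable $A$, any $B$ and any measurable $\varphi$,
\begin{equation}
h(A|B)\le\tfrac12\log\Big(2\pi e\,\E\big[(A-\varphi(B))^2\big]\Big).\label{eq:maxent}
\end{equation}

\subsection{Lower bound for Theorem~\ref{theo:main}}\label{sec:lower}

For $P\ge Q$ we have $S^\star(P)=0$, so we assume $P<Q$. Consider a constant-gain design and let
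\[
T=\E\big[(X_1-\E[X_1|W_2])^2\big].
\]

\emph{Step 1: the information constraint.} We have
\begin{align}
I(X_0;Y_1)&\le I(X_0;W_1,W_2)+I(X_0;Y_1|W_1,W_2)\nonumber\\
&\le I(W_1;Y_1|W_2)+I(X_0;Y_1|W_1,W_2)\nonumber\\
&=I(W_1,X_0;Y_1|W_2)\nonumber\\
&\le I(X_1;Y_1|W_2).\label{eq:chain}
\end{align}
The sum in the first line is $I(X_0;W_1,W_2,Y_1)$, the second line is \eqref{eq:IC}, and the last one is data processing. By \eqref{eq:maxent}, for every $\beta\in\R$,
\begin{align}
I(X_0;Y_1)&\ge\frac12\log\frac{Q}{\E[(X_0-\beta Y_1)^2]},\label{eq:left}\\
I(X_1;Y_1|W_2)&=h(Y_1|W_2)-h(Z_1)\le\frac12\log\frac{N+T}{N}.\label{eq:right}
\end{align}

\emph{Step 2: the decoder.} By Jensen's inequality, replacing $U_2$ with its conditional mean \eqref{eq:gain} does not increase the cost. Since $Z_1$ is independent of $(X_1,W_2)$,
\begin{align*}
S&\ge\E\big[((1-\alpha)X_1-\psi(W_2))^2\big]+\alpha^2N\\
&\ge(1-\alpha)^2T+\alpha^2N\ \ge\ \frac{NT}{N+T}.
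\end{align*}
Together with \eqref{eq:chain}--\eqref{eq:right}, this gives
\begin{equation}
Q\Big(1-\frac SN\Big)\le\frac{QN}{N+T}\le\E\big[(X_0-\beta Y_1)^2\big].\label{eq:key}
\end{equation}

\emph{Step 3: the choice of $\beta$.} We have $X_0-\beta Y_1=(1-\beta)X_0-\beta U_1-\beta Z_1$. For $\beta\in[0,1]$, the triangle inequality in $L^2$ yields
\begin{equation}
\E\big[(X_0-\beta Y_1)^2\big]\le(\sqrt Q-\beta r)^2+\beta^2N.\label{eq:quadratic}
\end{equation}

$\bullet$ At $\beta=1$, the right-hand side is $P+N$. Then \eqref{eq:key} reads $S\ge L(P)$.

$\bullet$ At $\beta^\star=r\sqrt Q/(r^2+N)>0$, the right-hand side is $QN/(r^2+N)$. Then \eqref{eq:key} reads $S\ge S_\ell(P)$, provided that $\beta^\star\le1$.

The condition $\beta^\star\le1$ means $r\sqrt P\le N$, that is, $PQ\le(P+N)^2$. By \eqref{eq:regime}, the second bound therefore applies whenever \eqref{eq:formula} requires it. \hfill$\square$

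For $Q>4N$ and $P\in\{P_1,P_2\}$ we have $\beta^\star=1$, so the two bounds coincide:
\begin{equation}
S_\ell(P_1)=L(P_1),\qquad S_\ell(P_2)=L(P_2).\label{eq:touch}
\end{equation}

\subsection{Upper bound for Theorem~\ref{theo:main}}\label{sec:upper}

\subsubsection{Linear scheme}
Let $W_1,W_2$ be independent standard Gaussian variables, independent of $X_0$, so that \eqref{eq:IC} holds. For $P\le Q$, the choice
\begin{equation}
U_1=-\sqrt{P/Q}\,X_0,\qquad U_2=\frac{r^2}{r^2+N}\,Y_1\label{eq:linear}
\end{equation}
has power $P$ and cost $S_\ell(P)$. For $P>Q$, the choice $U_1=\sqrt{P-Q}\,W_2-X_0$ and $U_2=\sqrt{P-Q}\,W_2$ has power $P$ and cost $0$. By \eqref{eq:touch}, only the case \eqref{eq:regime} remains.

\subsubsection{Case $(P+N)^2<PQ$}
Put $M=P+N$ and $D=M+QN/M$. The case assumption is equivalent to $D<Q$, so $p=N(Q/D-1)$ is positive. Take independent variables $W_2\sim\mc N(0,Q-D)$, $V\sim\mc N(0,D)$ and $U_0\sim\mc N(0,p)$, and set
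\[
X_0=W_2+V,\qquad U_1=U_0-\tfrac MD V.
\]
The power is $p+M^2/D=(QN+M^2)/D-N=P$.

The variable $X_1-W_2=V+U_1$ is independent of $W_2$. Its variance $T$ satisfies $N+T=N+D-2M+P=QN/M$. Hence the decoder $U_2=W_2+\frac{T}{N+T}(Y_1-W_2)$ has cost
\[
\frac{NT}{N+T}=N-\frac{NM}{Q}=L(P).
\]

To satisfy \eqref{eq:IC}, we take Costa's variable $W_1=U_0+\lambda(1-\frac MD)V$ with $\lambda=p/(p+N)$. Then $h(W_1|X_0,W_2)=h(U_0)$, and
\[
W_1-\lambda(Y_1-W_2)=(1-\lambda)U_0-\lambda Z_1
\]
has variance $pN/(p+N)$. By \eqref{eq:maxent},
\begin{align*}
&I(W_1;Y_1|W_2)-I(W_1;X_0|W_2)\\
&\quad=h(W_1|X_0,W_2)-h(W_1|Y_1,W_2)\\
&\quad\ge\tfrac12\log(1+p/N)=\tfrac12\log(Q/D)=I(W_2;X_0),
\end{align*}
which is \eqref{eq:IC}. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:false}}\label{sec:false}

\subsubsection{A point below the line}
A pair of functions $(f,g)$ defines the strategy $X_1=f(X_0)$, $U_2=g(Y_1)$. We take the two-point pair $f=g=a\sign(\cdot)$ with $a=\frac54\sqrt Q$. Since $\E|X_0|=\sqrt{2Q/\pi}$, its power is
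\[
P_{\sf t}=\Big(\tfrac{41}{16}-\tfrac52\sqrt{2/\pi}\Big)Q<0.568\,Q.
\]
Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $x=a/\sqrt N>5/2$. We have $\Phi(-x)\le\phi(x)/x$, and $x\phi(x)$ decreases for $x\ge1$. So the estimation cost satisfies
\[
S_{\sf t}=4a^2\Phi(-x)\le4Nx\phi(x)\le10N\phi(5/2)<0.176\,N.
\]
On the other hand, $L(P_{\sf t})>N(1-0.25-0.568)=0.182\,N$. Thus $S_{\sf t}<L(P_{\sf t})$.

\subsubsection{Time sharing and smoothing}
Let $P'=P_1$ if $P\le P_{\sf t}$, and $P'=P_2$ otherwise. By \eqref{eq:touch}, the linear pair \eqref{eq:linear} of power $P'$ has cost $L(P')$. For all small $\varepsilon\ge0$, the equation
\[
\theta_\varepsilon P_{\sf t}+(1-\theta_\varepsilon)P'=P-\varepsilon^2
\]
defines $\theta_\varepsilon\in(0,1]$, and $\theta_\varepsilon\to\theta_0>0$ as $\varepsilon\to0$.

Let $W_1,W_2,G_1,G_2$ be independent standard Gaussian variables, independent of $(X_0,Z_1)$. Let $(f,g)$ be the two-point pair when $\Phi(W_2)\le\theta_\varepsilon$, and the linear pair otherwise. For $\varepsilon>0$, we set
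\[
U_1=f(X_0)-X_0+\varepsilon G_1,\qquad U_2=g(Y_1)+\varepsilon G_2.
\]
The power is exactly $P$, and \eqref{eq:IC} holds because $I(W_1,W_2;X_0)=0$. In the list $(X_0,W_1,W_2,Z_1,U_1,U_2)$, each variable is a non-degenerate Gaussian given the preceding ones. This vector therefore has a joint density, and so $X_1$ and $Y_1$ have densities too.

All functions involved grow at most linearly, and each decoder is continuous except possibly at $0$. Moreover $f(X_0)+Z_1\ne0$ almost surely for each pair. By dominated convergence, as $\varepsilon\to0$ the estimation cost tends to
\begin{align*}
\theta_0S_{\sf t}+(1-\theta_0)L(P')&<\theta_0L(P_{\sf t})+(1-\theta_0)L(P')\\
&=L(P)=S^\star(P),
\end{align*}
where we used that $L$ is affine. Any sufficiently small $\varepsilon>0$ gives the required design. \hfill$\square$

\end{document}
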